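# Extremal singular values of blown up contingency tables (a Birkhoff–Hopf theorem of higher order)

Claude

*Autonomous unpublished manuscript*

**Abstract.** A nonnegative pattern matrix is blown up with arbitrary block sizes, and we ask how large the singular values of the correspondence matrix can become. For the second singular value the answer is Birkhoff's contraction coefficient, which is read from the $2\times2$ subpatterns. We prove that the suprema of the $k$th singular value and of the product of the first $k$ are determined by the subpatterns with at most $k(k+1)/2-1$ rows and columns. This number is best possible for every $k\ge2$. For $k$ at most the rank, the $k\times k$ subpatterns give explicit estimates. A determinant-to-permanent ratio determines the extremal product within the factor $k^k/k!$, and Bauer's condition number determines the odds of the extremal $k$th singular value within a factor $O(k^{9/2})$. For positive patterns with bounded odds ratios, the worst case is found up to an absolute constant. Consequences are drawn for noisy tables, and for eigenvalues and products of nonnegative matrices.

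## 1 Introduction

Correspondence analysis measures the association in a contingency table by the singular values of its normalized form. Bolla, Friedl and Krámli [5] considered tables obtained by blowing up a fixed pattern and adding noise. For comparable block sizes, they showed that the non-zero singular values of the normalized blown up table stay in an interval $[\delta,1]$. Under a further growth condition, these values are stable under the noise.

The values themselves depend on the block sizes. In a microarray, they depend on how many genes and conditions of each type happen to be included. We ask how large they can be made by the choice of the block sizes, and how this can be read from the pattern.

We write $s_l(X)$ for the $l$th largest singular value of $X$, taken to be zero if $l$ exceeds the rank. Further, $\|X\|=s_1(X)$, $\rho(X)$ is the spectral radius, and $|X|$ is the entrywise absolute value. The submatrix with rows $I$ and columns $J$ is $X_{IJ}$, and the leading $l\times l$ submatrix is $X_{[l]}$. The diagonal matrix with diagonal $u$ is $D_u$, the all-ones matrix is $E$, and $\preceq$ is the positive semidefinite order. The letter $C$ stands for absolute constants.

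**Definition 1.** A *pattern* is an $a\times b$ nonnegative matrix $P$. A *blown up matrix* $B$ arises by replacing each entry $P_{ij}$ with a constant $m_i\times n_j$ block. A *weighting* of $P$ is a non-zero matrix $T=D_uPD_v$ with $u,v\ge0$. For a non-zero nonnegative matrix $T$ with row sums $r$ and column sums $c$, put
$$T_{corr}=D_r^{-1/2}\,T\,D_c^{-1/2},\qquad \sigma_l(T)=s_l(T_{corr}),$$
where $0^{-1/2}$ is read as $0$.

It is standard that $\sigma_1(T)=1$, with right singular vector proportional to $(\sqrt{c_j})_j$. The numbers $\sigma_2,\sigma_3,\dots$ are the canonical correlations of the table.

**Definition 2.** For $k\ge2$ let
$$\kappa_k(P)=\sup_T\sigma_k(T),\qquad \beta_k(P)=\sup_T\sigma_1(T)\cdots\sigma_k(T),$$
where $T$ runs over the weightings of $P$. Both are $0$ for $P=0$.

These quantities are invariant under transposition and positive diagonal scalings, and they do not increase on passing to a subpattern. Moreover,
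$$\kappa_k^{\,k-1}\le\beta_k\le\kappa_k .\tag{1}$$

**Remark 3.** The same suprema are obtained over the blown up matrices. Indeed, $B$ has the same $\sigma_l$ as the weighting $(m_iP_{ij}n_j)$, see [5, Section 4]. Conversely, approximate the weights of any $T$ by positive rationals. On the non-zero rows and columns of $T$, the correspondence matrices converge to $T_{corr}$. The remaining rows and columns cannot decrease the singular values.

The case $k=2$ is a form of the Birkhoff–Hopf theorem [4, 14]. If $P$ is positive and $\theta$ is the largest of its *odds ratios* $P_{ij}P_{i'j'}/(P_{ij'}P_{i'j})$, then
$$\kappa_2(P)=\frac{\sqrt\theta-1}{\sqrt\theta+1}.\tag{2}$$
This is the largest of Yule's coefficients of colligation [20] over the $2\times2$ subpatterns. Eveson and Nussbaum [8] prove the Birkhoff–Hopf theorem by a reduction to $2\times2$ matrices. Ordentlich and Polyanskiy [17] give a similar reduction to two rows for strong data processing constants.

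The theorem has been extended to multilinear maps [9], and further eigenvalue ratios have been bounded for sign-regular matrices [7]. For a nonsingular $k\times k$ pattern, finding $\kappa_k$ amounts to the optimal scaling problem of Bauer [3, 19]. We know of no earlier counterpart of (2) for $k\ge3$ and general patterns.

We use the following known results.

**Lemma 4.**

(a) *For a square nonnegative $X$, the infimum of $\|D^{-1}XD\|$ over positive diagonal $D$ is $\rho(X)$. It is attained if $X$ is positive.*

(b) ([6], extending [2].) *Let $G_1,\dots,G_a$ be positive semidefinite $n\times n$ matrices with sum $G$, and let $0<\varepsilon<1$. There is $y\ge0$ with at most $Cn/\varepsilon^2$ non-zero coordinates such that $G\preceq\sum_i y_iG_i\preceq(1+\varepsilon)G$.*

(c) (The van der Waerden bound, in the form of [13].) *For a nonnegative $k\times k$ matrix $X$, let $\operatorname{cap}X=\inf_{v>0}\prod_i(Xv)_i/\prod_jv_j$. Then $\frac{k!}{k^k}\operatorname{cap}X\le\operatorname{per}X\le\operatorname{cap}X$.*

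In (a), for positive $X$ one takes $D=\operatorname{diag}(\sqrt{x_i/y_i})$, where $x,y$ are the right and left Perron vectors. The general case follows by monotonicity and continuity.

In Section 2 we prove that $\kappa_k$ and $\beta_k$ are determined by the subpatterns with at most
$$N_k=\binom{k+1}{2}-1$$
rows and columns, and that no smaller number works. Thus $N_2=2$, while the next canonical correlation needs $5\times5$ subpatterns. In Sections 3 and 4, $\kappa_k$ and $\beta_k$ are estimated explicitly from the $k\times k$ subpatterns, with losses that depend only on $k$. Section 5 gives the worst-case order of $\kappa_k$ in terms of $k$ and $\theta$ for positive patterns. Section 6 treats noisy tables and matrix products.

## 2 Reduction to small subpatterns

First we note that the correspondence transformation may be replaced by division by the norm.

**Proposition 5.** *With $T$ running over the weightings of $P\ne0$,*
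$$\kappa_k(P)=\sup_T\frac{s_k(T)}{s_1(T)},\qquad \beta_k(P)=\sup_T\frac{s_1(T)\cdots s_k(T)}{s_1(T)^k}.$$

*Proof.* The matrix $T_{corr}$ is itself a weighting of norm 1. Conversely, delete the zero rows and columns of $T$ and split the rest into a direct sum of indecomposable blocks $T_\nu$. Each block has positive leading singular vectors $x,y$. The margins of $D_xT_\nu D_y$ are $\|T_\nu\|x_i^2$ and $\|T_\nu\|y_j^2$, so
$$(D_xT_\nu D_y)_{corr}=T_\nu/\|T_\nu\|.$$
The singular values of the direct sum of these matrices dominate those of $T/\|T\|$. ∎

We shall change the row weights and the column weights in turn. Let $T$ have total sum 1, no zero row or column, and rank at least $k$. Let $w_1=(\sqrt{c_j})_j,w_2,\dots,w_k$ be orthonormal right singular vectors of $T_{corr}$ for $\sigma_1,\dots,\sigma_k$. The representative of column $j$ is
$$\phi(j)=c_j^{-1/2}\,(w_1(j),\dots,w_k(j))^T\in\mathbb R^k .$$
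Its first coordinate is 1. The mean and covariance of the representatives under the profile of row $i$ are
$$z_i=\sum_j\frac{T_{ij}}{r_i}\phi(j),\qquad R_i=\sum_j\frac{T_{ij}}{r_i}(\phi(j)-z_i)(\phi(j)-z_i)^T .$$
For non-zero $\mu\ge0$, let $T_\mu=D_\mu D_r^{-1}T$ be the weighting with row sums $\mu$, and put
$$M(\mu)=\sum_i\mu_iz_iz_i^T,\qquad R(\mu)=\sum_i\mu_iR_i,\qquad S(\mu)=M(\mu)+R(\mu).$$
These matrices are linear in $\mu$, and
$$M(r)=\operatorname{diag}(\sigma_1(T)^2,\dots,\sigma_k(T)^2),\qquad S(r)=I.\tag{3}$$

**Lemma 6.** *Let $l\le k$ and $\tau\ge0$. If $M(\mu)_{[l]}$ is positive definite and $M(\mu)_{[l]}\succeq\tau^2S(\mu)_{[l]}$, then $\sigma_l(T_\mu)\ge\tau$.*

*Proof.* Let $c'$ be the vector of column sums of $T_\mu$. For $x\in\mathbb R^k$ put $w(j)=\sqrt{c'_j}\,\langle x,\phi(j)\rangle$. Then
$$\|w\|^2=x^TS(\mu)x,\qquad \|(T_\mu)_{corr}\,w\|^2=x^TM(\mu)x .$$
Let $x$ range over the span of the first $l$ coordinate vectors. Then $w$ ranges over an $l$-dimensional subspace, on which $\|(T_\mu)_{corr}w\|\ge\tau\|w\|$. The minimax principle gives the claim. ∎

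The next proof uses a Carathéodory argument, as in John's theorem on ellipsoids [16]. The point is that a triangular system of equations controls all $k$ singular values at once.

**Theorem 7.** *Let $T$ be a weighting of $P$, let $k\ge2$ and $0<\alpha<1$. There is a weighting $T'$ of $P$, with at most $N_k$ non-zero rows and at most $N_k$ non-zero columns, such that*
$$\sigma_l(T')\ge\alpha\,\sigma_l(T)\qquad(l=1,\dots,k).$$
*If $P$ is positive, one may take $\alpha=1$. In particular, for every pattern,*
$$\kappa_k(P)=\max_{|I|,|J|\le N_k}\kappa_k(P_{IJ}),\qquad \beta_k(P)=\max_{|I|,|J|\le N_k}\beta_k(P_{IJ}).$$

*Proof.* If $T$ has rank 1, keep a single positive entry. If its rank lies between 2 and $k$, replace $k$ by the rank. After deleting zero rows and columns and normalizing, we may therefore use the notation above.

Fix $\varepsilon>0$. For probability vectors $\mu$, put
$$\widetilde S(\mu)=S(\mu)+\varepsilon\operatorname{diag}(0,1,\dots,1).$$
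This matrix is positive definite, because $S(\mu)\succeq0$ and $S(\mu)_{11}=1$. Let $\tau_1=1$ and $\tau_l=\sigma_l(T)/\sqrt{1+\varepsilon}$ for $l\ge2$, and define
$$F_l(\mu)=M(\mu)-\tau_l^2\,\widetilde S(\mu).$$
Consider the polytope of vectors $\mu\ge0$ satisfying
$$\sum_i\mu_i=1,\qquad F_l(\mu)_{hl}=0\quad\text{for }1\le h\le l\le k,\ (h,l)\ne(1,1),(k,k).\tag{4}$$
There are exactly $N_k$ equations in (4). By (3) the polytope contains $r$, and $F_k(r)_{kk}=0$. Choose a vertex $\mu$ that maximizes the affine function $F_k(\mu)_{kk}$. It has at most $N_k$ non-zero coordinates, and $F_k(\mu)_{kk}\ge0$.

We show by induction that $F_l(\mu)_{[l]}\succeq0$. For $l=1$ this holds because $M(\mu)_{11}=\widetilde S(\mu)_{11}=1$. For $l>1$, the last row and column of $F_l(\mu)_{[l]}$ vanish off the diagonal, and its last diagonal entry is nonnegative. The remaining block is
$$F_{l-1}(\mu)_{[l-1]}+(\tau_{l-1}^2-\tau_l^2)\,\widetilde S(\mu)_{[l-1]}\succeq0 .$$

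Thus $M(\mu)_{[l]}\succeq\tau_l^2\widetilde S(\mu)_{[l]}$. The right-hand side is positive definite and dominates $\tau_l^2S(\mu)_{[l]}$. Lemma 6 gives $\sigma_l(T_\mu)\ge\tau_l$ for all $l\le k$.

Now apply the same step to the transpose of $T_\mu$. This creates no new non-zero row, and it yields $T'$ with $\alpha=1/(1+\varepsilon)$.

If $P$ is positive, every column sum of $T_\mu$ is positive. Then $S(\mu)$ is already positive definite, and we may take $\varepsilon=0$ in both steps. ∎

The number $N_k$ equals John's bound $d(d+3)/2$ for contact points in dimension $d=k-1$. Gruber [12] showed that this bound is attained by typical convex bodies. The same phenomenon gives our extremal patterns.

**Theorem 8.** *For every $k\ge2$ there is a positive $N_k\times N_k$ pattern for which deleting any row or any column strictly decreases both $\kappa_k$ and $\beta_k$.*

*Proof.* Put $d=k-1$ and $N=N_k$. We first find unit vectors $x_1,\dots,x_N\in\mathbb R^d$ for which the system
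$$\mu\ge0,\qquad\sum_i\mu_i=1,\qquad\sum_i\mu_ix_i=0,\qquad\sum_i\mu_ix_ix_i^T=I/d\tag{5}$$
is solvable, but has no solution with a zero coordinate.

For $d=1$ take $\pm1$. For $d\ge2$, let $\mathcal Q$ be the space of polynomials of degree at most 2 restricted to the unit sphere. Its dimension is $N$. Let $e_x\in\mathcal Q^*$ be evaluation at $x$, and let $\Lambda\in\mathcal Q^*$ be the uniform average. Then (5) says that $\mu\ge0$ and $\sum_i\mu_ie_{x_i}=\Lambda$.

The functional $\Lambda$ is positive on every non-zero nonnegative element of $\mathcal Q$. Hence it is interior to the cone generated by the $e_x$, and therefore interior to the cone generated by finitely many of them. This remains true when the finitely many points are slightly perturbed.

The function $\det(\Lambda,e_{y_1},\dots,e_{y_{N-1}})$ is real analytic on a connected product of spheres. It is not identically zero, since the $e_x$ span $\mathcal Q^*$. After a perturbation, then, $\Lambda$ lies in the span of no $N-1$ of the chosen evaluations. Carathéodory's theorem for cones selects $N$ points with the required property.

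For $0<\eta<1$ define
$$P_{ij}=1+\eta\langle x_i,x_j\rangle .$$
If $\mu$ solves (5), the weighting $D_\mu PD_\mu$ has both margins equal to $\mu$, and $\sigma_2=\dots=\sigma_k=\eta/d$. So $\kappa_k(P)\ge\eta/d$ and $\beta_k(P)\ge(\eta/d)^d$.

Now let $T=D_uPD_v$ with arbitrary probability vectors $u,v$. Let $\Sigma_u$ be the covariance matrix of the $x_i$ under $u$, and let $X$ be the matrix with rows $(1,x_i^T)$. Then
$$P=X\operatorname{diag}(1,\eta,\dots,\eta)X^T,\qquad \det(X^TD_uX)=\det\Sigma_u .$$
All coordinates of $Pu$ and $Pv$ are at least $1-\eta$. Therefore
$$\prod_{l\le k}\sigma_l(T)\le(1-\eta)^{-k}\prod_{l\le k}s_l(D_u^{1/2}PD_v^{1/2})=(1-\eta)^{-k}\eta^d\sqrt{\det\Sigma_u\det\Sigma_v}.$$

Since $\operatorname{tr}\Sigma_u=1-\|\sum_iu_ix_i\|^2$, we have $\det\Sigma_u\le d^{-d}$, with equality only if $u$ solves (5). By compactness there is $\xi<1$, independent of $\eta$, such that $\det\Sigma_u\le\xi^2d^{-d}$ whenever $u$ has a zero coordinate.

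Choose $\eta$ with $(1-\eta)^{-k}\xi<1$. Every proper subpattern then has $\beta_k<(\eta/d)^d$, and hence $\kappa_k<\eta/d$ by (1). ∎

For $k=3$ one may take $P_{ij}=1+\eta\cos(2\pi(i-j)/5)$ with small $\eta$.

## 3 Estimates via square subpatterns

Fewer than $N_k$ rows and columns suffice if some loss is allowed. To treat values near 0 and near 1 together, we use
$$\omega_l(T)=\frac{\sigma_l(T)^2}{1-\sigma_l(T)^2}\in[0,\infty].$$

**Lemma 9.** *In the notation of Section 2, suppose that $M(\mu)\succeq\alpha M(r)$ with $\alpha>0$, and that $R(\mu)\preceq R(r)$. Then $\omega_l(T_\mu)\ge\alpha\,\omega_l(T)$ for all $l\le k$.*

*Proof.* By (3), $R(r)_{[l]}\preceq\omega_l(T)^{-1}M(r)_{[l]}$. Hence
$$S(\mu)_{[l]}\preceq\Big(1+\frac1{\alpha\,\omega_l(T)}\Big)M(\mu)_{[l]},$$
and Lemma 6 applies. ∎

**Proposition 10.** *Let $T$ be a weighting of $P$, and let $2\le k\le\operatorname{rank}T$.*

(i) *For $0<\varepsilon<1$ there is a weighting $T'$, with at most $Ck/\varepsilon^2$ non-zero rows and columns, such that $\omega_l(T')\ge(1-\varepsilon)\omega_l(T)$ for all $l\le k$.*

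(ii) *There is a weighting $T'$, with exactly $k$ non-zero rows and columns, such that $\omega_l(T')\ge\omega_l(T)/(Ck^4)$ for all $l\le k$.*

*Proof.* (i) Apply Lemma 4(b), with $\varepsilon/2$, to the $2k\times2k$ matrices $r_i(z_iz_i^T\oplus R_i)$. Put $\mu_i=y_ir_i/(1+\varepsilon/2)$. Lemma 9 applies with $\alpha=1/(1+\varepsilon/2)$. Repeat the step for the columns.

(ii) By (i) with $\varepsilon=1/2$, we may assume that $T$ has at most $Ck$ rows and columns. We use the maximal volume principle (cf. [11]). Choose $k$ of the vectors $\sqrt{r_i}\,z_i$ whose determinant has the largest absolute value. Let $\mu$ agree with $r$ on the chosen rows and vanish elsewhere.

By Cramer's rule, every $\sqrt{r_i}\,z_i$ is a combination of the chosen vectors with coefficients in $[-1,1]$. The Cauchy–Schwarz inequality gives $r_iz_iz_i^T\preceq kM(\mu)$, so $M(r)\preceq Ck^2M(\mu)$. Also $R(\mu)\preceq R(r)$. Apply Lemma 9, and repeat the step for the columns. ∎

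For $2\le k\le\operatorname{rank}P$, let
$$\gamma_k(P)=\min\rho\big(|X^{-1}|\,X\big),$$
where $X$ runs over the nonsingular $k\times k$ subpatterns. The number $\rho(|X^{-1}|X)$ is Bauer's condition number [3]. It is invariant under positive diagonal scalings of $X$.

**Theorem 11.** *For every pattern $P$ and $2\le k\le\operatorname{rank}P$,*
$$\frac1{\kappa_k(P)}-1\;\le\;\gamma_k(P)-1\;\le\;Ck^{9/2}\Big(\frac1{\kappa_k(P)}-1\Big).$$

*Proof.* The first inequality is the known scaling bound [3, 19], and we recall its proof. For a minimizing subpattern $X$, the nonnegative matrix
$$\begin{pmatrix}0&X\\ |X^{-1}|&0\end{pmatrix}$$
has spectral radius $\sqrt{\gamma_k}$. For any $\varepsilon>0$, Lemma 4(a) gives a scaling $X'=D_1^{-1}XD_2$ such that $X'$ and $|X'^{-1}|$ both have norm at most $\sqrt{\gamma_k}+\varepsilon$. Proposition 5 then yields $\kappa_k\ge1/\gamma_k$.

For the second inequality, take a weighting $T$ with $\sigma=\sigma_k(T)>0$, and let $T'$ be given by Proposition 10(ii). Let $X$ be the $k\times k$ part of $T'_{corr}$ on its non-zero rows and columns, and put $\sigma'=s_k(X)$. Then $X$ has norm 1 and is a positive diagonal scaling of a nonsingular subpattern.

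The singular value decomposition shows that $G=X^{-1}-X^T$ has norm $1/\sigma'-\sigma'$. Entrywise, $|X^{-1}|\le X^T+|G|$. Also $\|\,|G|\,\|\le\|G\|_F\le\sqrt k\,\|G\|$. Thus
$$\gamma_k\le\|\,|X^{-1}|\,\|\le1+\sqrt k\,(1/\sigma'-\sigma').$$
For $\omega=\sigma^2/(1-\sigma^2)$ we have $1/\sigma-\sigma=(\omega(1+\omega))^{-1/2}$. So Proposition 10(ii) gives
$$1/\sigma'-\sigma'\le Ck^4(1/\sigma-\sigma)\le2Ck^4(1/\sigma-1).$$
Let $\sigma$ tend to $\kappa_k(P)$. ∎

**Remark 12.** We do not determine the best exponent in Theorem 11, but it is at least $1/2$. For $n=4^j$, let $H_n$ be the $j$th Kronecker power of the $4\times4$ matrix $E-2I$. It is a symmetric sign matrix with $H_n^2=nI$ and row sums $\sqrt n$. The 0–1 pattern
$$K_n=(E+H_n)/2$$
has singular values $(n+\sqrt n)/2$ and $\sqrt n/2$, the latter $n-1$ times. Hence $1/\kappa_n\le\sqrt n+1$ for $n\ge4$. On the other hand,
$$K_n^{-1}=\frac2n\Big(H_n-\frac{E}{\sqrt n+1}\Big)$$
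has entries of absolute value at least $1/n$. So $\gamma_n\ge(n+\sqrt n)/2$.

Call a square subpattern *triangular* if, after permuting its rows and columns, it is triangular with a positive diagonal.

**Corollary 13.** *We have $\kappa_k(P)=1$, or equivalently $\beta_k(P)=1$, if and only if $P$ has a triangular $k\times k$ subpattern.*

*Proof.* The two equalities are equivalent by (1). A triangular $X$ has $\rho(|X^{-1}|X)=1$, so Theorem 11 gives sufficiency.

Conversely, if $\kappa_k(P)=1$, Theorem 11 gives $\gamma_k(P)=1$. Hence some $k\times k$ subpattern $X$ has $\kappa_k(X)=1$. A sequence of positive diagonal scalings of $X$ then converges to a nonnegative orthogonal matrix, which is a permutation matrix.

Ratios of the products of entries along permutations are invariant under scaling. So the product along every other permutation is zero in $X$. Move the surviving permutation to the diagonal. The non-zero off-diagonal entries then form an acyclic digraph, and $X$ is triangular. ∎

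When $k$ is part of the input, deciding whether $\kappa_k(P)=1$ is thus the uniquely restricted matching problem for bipartite graphs, which is NP-complete [10].

## 4 Products of singular values

For a square pattern, the product of all the singular values can be maximized exactly.

**Proposition 14.** *If $X$ is a nonsingular $k\times k$ pattern, then $\beta_k(X)=|\det X|/\operatorname{cap}X$.*

*Proof.* Only positive weights matter. For $T=D_uXD_v$,
$$(\det T_{corr})^2=(\det X)^2\cdot\frac{\prod_jv_j}{\prod_i(Xv)_i}\cdot\frac{\prod_iu_i}{\prod_j(X^Tu)_j}.$$
The supremum is $(\det X)^2/(\operatorname{cap}X\operatorname{cap}X^T)$. By the inequality of arithmetic and geometric means, both capacities equal
$$\inf_{u,v>0}\frac{(u^TXv/k)^k}{\prod_iu_i\prod_jv_j}.\qquad∎$$

A $2\times2$ pattern has capacity $(\sqrt{X_{11}X_{22}}+\sqrt{X_{12}X_{21}})^2$. So Theorem 7 and Proposition 14 contain (2).

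For $2\le k\le\operatorname{rank}P$, define
$$Y_k(P)=\max\frac{|\det X|}{\operatorname{cap}X},\qquad Q_k(P)=\max\frac{|\det X|}{\operatorname{per}X},$$
with the maxima taken over the nonsingular $k\times k$ subpatterns. For $k=2$ the two ratios are the absolute values of Yule's coefficients $Y$ and $Q$. The proof below compares the compound matrix with the permanental compound, a device also used for eigenvalue bounds in [1].

**Theorem 15.** *For every pattern $P$ and $2\le k\le\operatorname{rank}P$,*
$$\frac{k!}{k^k}\,Q_k(P)\le Y_k(P)\le\beta_k(P)\le Q_k(P).$$
*In particular, $Q_k^{1/k}$ determines the supremum of the geometric mean of $\sigma_1,\dots,\sigma_k$ within a factor $e$.*

*Proof.* The first inequality follows from Lemma 4(c), and the second from Proposition 14.

For the third, let $Z=T_{corr}$ for a weighting $T$. Diagonal scalings multiply a minor and the corresponding permanent by the same factor. Hence
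$$|\det Z_{IJ}|\le Q_k\operatorname{per}Z_{IJ}\qquad(|I|=|J|=k).$$
The matrix $(\det Z_{IJ})_{I,J}$ has norm $s_1(Z)\cdots s_k(Z)$. The matrix $(\operatorname{per}Z_{IJ})_{I,J}$ is the compression of $Z^{\otimes k}$ to the normalized symmetric products of $k$ distinct basis vectors. Its norm is therefore at most $\|Z\|^k=1$. The entrywise inequality gives the claim. ∎

Neither $Q_k$ nor $Y_k$ approximates $\beta_k$ with a better exponential order. The second example below parallels the sharpness of the Dvoretzky–Rogers volume bound, due to Pełczyński and Szarek [18].

**Proposition 16.** *The supremum of $Q_k/\beta_k$ over positive patterns of rank at least $k$ is $k^k/k!$. The supremum of $\beta_k/Y_k$ is $e^{k-O(\sqrt k\log k)}$ as $k\to\infty$.*

*Proof.* The upper bounds follow from Theorem 15. For the $k\times k$ pattern $X=E+\eta I$, we have $Q_k/\beta_k=\operatorname{cap}X/\operatorname{per}X$. This tends to $k^k/k!$ as $\eta\to0$.

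For the second ratio, put $d=k-1$ and $m=k^3$. Take independent standard Gaussian vectors $x_1,\dots,x_m\in\mathbb R^d$. For $|I|=k$, let $V_I$ be the determinant with rows $(1,x_i^T)$, $i\in I$. Then $V_I^2$ is distributed as $k\chi_1^2\cdots\chi_d^2$, with independent factors. For positive integers $p$,
$$\mathbb E(\chi_j^2)^p=j(j+2)\cdots(j+2p-2)\le j^pe^{p^2/j},$$
and hence
$$\mathbb E\,V_I^{2p}\le(k!)^pe^{p^2(1+\ln k)}.$$
Take $p=\lceil\sqrt k\,\rceil$. Markov's inequality and a union bound over at most $k^{3k}$ sets show that, with probability tending to 1,
$$\max_IV_I^2\le k!\,e^{6\sqrt k\ln k}.\tag{6}$$

Let $\Sigma$ be the empirical covariance matrix. Its determinant is distributed as $\prod_{j=1}^d(\chi^2_{m-j}/m)$, whose first two moments tend to 1. For large $k$ we can thus fix vectors satisfying (6) and $\det\Sigma\ge1/2$. Translate them to have mean zero. This changes neither $\Sigma$ nor the $V_I$.

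Let $P_{ij}=1+\eta\langle x_i,x_j\rangle$ with small $\eta>0$. Uniform weights give $\beta_k(P)\ge\eta^d\det\Sigma$. Also $|\det P_{IJ}|=\eta^d|V_IV_J|$, and $\operatorname{cap}P_{IJ}\to k^k$ as $\eta\to0$. Therefore
$$\liminf_{\eta\to0}\frac{\beta_k(P)}{Y_k(P)}\ge\frac{k^k}{2\,k!}\,e^{-6\sqrt k\ln k}.\qquad∎$$

## 5 Patterns with bounded odds ratios

Formula (2) bounds all the canonical correlations by a single number. The next result shows how fast they must decay.

**Theorem 17.** *Let $\theta>1$ and $t=\sqrt\theta-1$. If $P$ is positive and its odds ratios are at most $\theta$, then every weighting satisfies*
$$\sum_{l\ge2}\sigma_l(T)^2\le\min\{t,t^2\}.$$
*Consequently,*
$$\kappa_k(P)\le\sqrt{\frac{\min\{t,t^2\}}{k-1}}.$$
*Conversely, for all $k\ge2$ and $\theta>1$, there is such a pattern with*
$$\kappa_k(P)\ge\frac1{12}\min\Big\{1,\sqrt{\min\{t,t^2\}/k}\Big\}.$$

*Proof.* We may assume that $T$ is positive with total sum 1. Put $L_{ij}=T_{ij}/(r_ic_j)$ and
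$$F=\sum_{l\ge1}\sigma_l(T)^2=\sum_{i,j}T_{ij}L_{ij}.$$
The matrix $L$ has odds ratios at most $\theta$, so
$$\sqrt{L_{ij}L_{i'j'}}\le\sqrt\theta\;\frac{L_{ij'}+L_{i'j}}2 .$$
Multiply by $T_{ij}T_{i'j'}\sqrt{L_{ij}L_{i'j'}}$ and sum over all four indices. With $f_i=\sum_jT_{ij}\sqrt{L_{ij}}$ and $g_j=\sum_iT_{ij}\sqrt{L_{ij}}$, we obtain
$$F^2\le\sqrt\theta\sum_{i,j}f_iL_{ij}g_j=\sqrt\theta\,(D_r^{-1/2}f)^T\,T_{corr}\,(D_c^{-1/2}g).$$
By the Cauchy–Schwarz inequality, $\sum_if_i^2/r_i\le F$ and $\sum_jg_j^2/c_j\le F$. Since $\|T_{corr}\|=1$, it follows that $F\le\sqrt\theta$. That is, $F-1\le t$.

Next, sum $T_{ij}T_{i'j'}\le\theta\,T_{ij'}T_{i'j}$ over $i'$ to get $L_{ij}\le\theta L_{ij'}$. For fixed $i$, the numbers $L_{ij}$ thus lie in an interval $[x,\theta x]$, and they have mean 1 under $c$. Their variance is at most
$$(\theta x-1)(1-x)\le\frac{(\theta-1)^2}{4\theta}\le t^2 .$$
Averaging over $i$ with weights $r_i$ gives $F-1\le t^2$.

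For the converse, put $q=\lceil t\rceil$, and let $n$ be the least of $1,4,16,\dots$ with $qn\ge k$. With $K_n$ from Remark 12, where $K_1=(1)$, let
$$P=E+t\,(I_q\otimes K_n).$$
Its entries are 1 and $\sqrt\theta$, so its odds ratios are at most $\theta$. It is symmetric, with constant row sums at most $2qn$. All its singular values are at least $t\sqrt n/2$. Thus
$$\kappa_k(P)\ge\frac{t}{4q\sqrt n}.$$
If $n=1$, then $q\ge2$, and this is at least $1/8$. Otherwise $qn<4k$, and it is at least $t/(8\sqrt{qk})$. Since $t^2/q\ge\min\{t,t^2\}/2$, the claim follows. ∎

## 6 Noisy tables and matrix products

We return to the model of [5]. Let $P$ have no zero row or column, and let $A=B+W$. Here $B$ is an $m\times n$ blown up matrix of $P$, and $W$ has independent, centered, uniformly bounded entries. Let $m,n\to\infty$ under the growth conditions of that paper: $m_i\ge c_1m$ and $n_j\ge c_2n$ for fixed $c_1,c_2>0$, and each of $m,n$ is bounded by a fixed polynomial in the other. The estimates in [5, Section 4] show that, almost surely, $A_{corr}$ is eventually defined and $\|A_{corr}-B_{corr}\|\to0$.

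**Corollary 18.** *Under these conditions, for $2\le k\le\operatorname{rank}P$, almost surely*
$$\sqrt{c_1c_2}\;\sigma_k(P)\le\liminf s_k(A_{corr})\le\limsup s_k(A_{corr})\le\kappa_k(P).$$
*For every $x<\kappa_k(P)$, there are fixed positive block proportions for which the limit exceeds $x$ almost surely.*

*Proof.* It suffices to consider $B_{corr}$. The upper bound and its sharpness follow from Remark 3. For the lower bound, apply Lemma 9 to the normalized pattern with $\mu_i=r_im_i/\max_hm_h$, and then do the same for the columns. This gives $\omega_k(B)\ge c_1c_2\,\omega_k(P)$, and hence $\sigma_k(B)^2\ge c_1c_2\,\sigma_k(P)^2$. ∎

Birkhoff's coefficient is useful because it is submultiplicative and bounds the second eigenvalue. Both properties extend to $\beta_k$. We use the inequalities of Horn, Weyl and Schur relating products, eigenvalues and singular values; see [15, Section 3.3].

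**Theorem 19.**

(i) *For nonnegative matrices of compatible sizes, $\beta_k(PP')\le\beta_k(P)\beta_k(P')$.*

(ii) *If $P$ is square and nonnegative, of order at least $k$, with eigenvalues ordered by decreasing modulus, then*
$$|\lambda_1\cdots\lambda_k|\le\beta_k(P)\,\rho(P)^k .$$

(iii) *If $P$ is square and positive, with odds ratios at most $(1+t)^2$ for some $t>0$, then*
$$\sum_{l\ge2}|\lambda_l|^2\le\min\{t,t^2\}\,\rho(P)^2 .$$

*Proof.* (i) Write a weighting of $PP'$ as $T=XX'$, with $X=D_uP$ and $X'=P'D_v$. Let $g$ be the column sums of $X$, and let $h$ be the row sums of $X'$. Consider the weightings $T_1=XD_h$ of $P$ and $T_2=D_gX'$ of $P'$.

The row sums of $T_1$ and the column sums of $T_2$ are those of $T$. The column sums of $T_1$ and the row sums of $T_2$ are both $(g_jh_j)_j$. An index with $g_jh_j=0$ contributes nothing to $XX'$. Hence
$$T_{corr}=(T_1)_{corr}(T_2)_{corr},$$
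and Horn's inequality for the product of the $k$ largest singular values applies.

(ii) For positive diagonal $D$, Weyl's inequality and Proposition 5 give
$$|\lambda_1\cdots\lambda_k|\le\prod_{l\le k}s_l(D^{-1}PD)\le\beta_k(P)\,\|D^{-1}PD\|^k .$$
Now use Lemma 4(a).

(iii) Choose $D$ with $\|D^{-1}PD\|=\rho(P)$. By the proof of Proposition 5, $D^{-1}PD/\rho(P)$ is the correspondence matrix of a weighting. Apply Schur's inequality $\sum_l|\lambda_l|^2\le\|D^{-1}PD\|_F^2$ and Theorem 17. ∎

By Proposition 5 and part (i), every non-zero product $X=P_1\cdots P_n$ of nonnegative matrices satisfies
$$\Big(\frac{s_k(X)}{s_1(X)}\Big)^{k-1}\le\prod_{\nu=1}^n\beta_k(P_\nu).$$
Suppose that the factors come from a finite family in which no member has a triangular $k\times k$ subpattern. Corollary 13 then shows that $s_k(X)/s_1(X)$ decays exponentially in $n$. This covers matrices with zero entries whose Birkhoff coefficient equals 1. For example, $E-I$ of order at least 3 has $\beta_2=1$ but $\beta_3<1$.
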